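# The mean acceptance rate certifies Crank–Nicolson sampling of convex rare events

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistics of a factor copula given a rare event can be computed with the preconditioned Crank–Nicolson sampler, and a run is usually judged by its acceptance rate. The convergence theory of this scheme relies instead on the smallest acceptance probability over the event, which cannot be observed and may be negligible in high dimension. We prove that the mean rate is enough when the event is convex in Gaussian coordinates, and more generally when the target has a log-concave density with respect to the Gaussian law.

Let $\kappa$ be the autoregression parameter, and write the mean acceptance rate as $2F(-\ell/2)$, with $F$ the normal c.d.f. For $t\ge3$, a stationary run of length $t/(1-\kappa)$ estimates the mean of any $[0,1]$-valued function with mean squared error at most
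$$C(\log t)^3\,t^{-1}e^{\ell\sqrt{\log t}},$$
where $C$ is an absolute constant. In the worst case over convex events, this is sharp up to a power of $\log t$.

We deduce a splitting scheme for convex events that certifies its own output, without a warm start. For joint exceedances in factor models with concave Lipschitz loadings and Gaussian noise, its number of model evaluations is polylogarithmic in the rarity and in the number of assets. For additive Student factor models, we prove a uniform acceptance condition left open by Bénézet, Gobet and Targino, and we show that the mean acceptance rate can nevertheless be misleading.

MSC 2020: 60J22, 65C05, 62H05, 91G60

KEYWORDS: Markov chain Monte Carlo, acceptance rate, rare event, factor copula, Ehrhard inequality

## 1 Introduction

### 1.1 Statement of the problem

Let $\mathcal Z$ have the standard Gaussian law $\gamma$ on $\mathbb R^D$, and let $\mathcal Y=\Phi(\mathcal Z)\in\mathbb R^d$ have continuous marginal c.d.f.'s $G^{(i)}$. The law of $U=(G^{(i)}(\mathcal Y^{(i)}))_{i=1}^d$ is the copula of $\mathcal Y$. Bénézet, Gobet and Targino [BGT21] consider statistics
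$$\mathbb E\big(\varphi(U)\mid \mathcal Z\in A\big) \tag{1.1}$$
when the $G^{(i)}$ are unknown and $A$ is rare. They estimate the marginals empirically and explore $A$ with the preconditioned Crank–Nicolson (pCN) sampler [CRSW13, GL15]. From $x\in A$, this sampler proposes $\kappa x+\sqrt{1-\kappa^2}\,\xi$ with $\xi\sim\gamma$, and stays at $x$ if the proposal is outside $A$. Let $a(x)$ be the probability of acceptance.

The proofs and the experiments of [BGT21] rest on two different quantities. The proofs require
$$\inf_{x\in A}a(x)>0. \tag{1.2}$$
This is their condition (A.4), whose verification in their main example is left open. The experiment is assessed through the *mean* acceptance rate, about 30%, by appeal to optimal scaling theory. Only the mean can be observed. This raises a natural question.

> *Does a reasonable mean acceptance rate guarantee accuracy, whatever the dimension and however rare the event?*

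We prove that it does for every convex event, for bounded statistics and a stationary or warm start. We also determine the worst-case error up to logarithmic factors. Splitting then removes the need for a warm start. There are two difficulties.

- A mean rate of 30% is a priori compatible with the chain being frozen on 70% of the target mass. We show that convexity forbids this. Ehrhard's inequality gives a universal bound on the distribution of $a$ in terms of its mean alone (Theorem 2.2).
- Isoperimetric arguments cannot simply ignore the states where $a$ is small, since these could form a bottleneck. We remove them in a way that preserves log-concavity (Proposition 4.3).

Optimal scaling results, such as [RGG97] and, for discontinuous densities, [NRY12], are limit theorems for product targets. Dimension-independent spectral gaps for pCN are proved in [HSV14, KR26] under regularity conditions on the potential. The explicit bounds of [ALPW24] concern smooth convex potentials and go through a uniform lower bound on $a$. Other samplers have dimension-free query costs for Lipschitz potentials [GLL22, VN26], an assumption that excludes hard constraints.

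The closest idea is the speedy walk of Kannan, Lovász and Simonovits [KLS97], adapted to restricted Gaussian laws in [CV18]. There, the accepted moves of the ball walk are shown to mix, and the rejections are counted through the mean acceptance rate. The accepted moves have a different invariant law from the target, and the correction uses step sizes tied to the dimension and to an inner ball. To our knowledge, no earlier bound for the Metropolis chain itself depends only on the step size and on an arbitrary value of the mean acceptance rate.

We borrow several tools. Lowering a log-concave density near its sharp peaks is an idea of [LV07]. Combining isoperimetry with the overlap of nearby proposals is the method of [KLS97, ALPW24], and weak Poincaré inequalities for Markov chains are developed in [ALPW22].

### 1.2 Examples

**Example 1.1** (The infimum is uninformative). Fix $\kappa\in(0,1)$ and let $A=[-u,\infty)^D$ with $u=\sqrt{2\log D}$. As $D\to\infty$, both $\gamma(A)$ and the mean acceptance rate tend to one. At the corner of $A$, however,
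$$a=F\Big(u\sqrt{\tfrac{1-\kappa}{1+\kappa}}\Big)^D=\exp\big(-D^{2\kappa/(1+\kappa)+o(1)}\big).$$
The spectral gap is at most this number, as one sees from (4.5) below with centred functions supported near the corner. So no bound on the spectral gap can answer our question.

**Example 1.2** (Convex events of factor copulas). Consider the joint exceedance $\{\mathcal Y^{(i)}\ge y^{(i)},\ 1\le i\le d\}$.

1. It is convex if each $\Phi^{(i)}$ is concave. This covers losses $-\sum_jc_{ij}e^{b_j\cdot z}$, $c_{ij}\ge0$, of long portfolios of lognormal assets, whose marginals are intractable.
2. It is convex for the Student copula with $\nu\in\mathbb N$ degrees of freedom and thresholds $y^{(i)}\ge0$. The constraints then read $\sqrt\nu\,b_i\cdot z\ge y^{(i)}|z'|$, with $z'\in\mathbb R^\nu$.
3. Let $\mathcal Y^{(i)}=\psi^{(i)}(\mathcal M)+\epsilon^{(i)}$, with Gaussian factors $\mathcal M$, concave $\psi^{(i)}$, and independent log-concave noises. Given the exceedance, the density of $\mathcal M$ with respect to the Gaussian law is proportional to $\prod_i\mathbb P[\epsilon^{(i)}\ge y^{(i)}-\psi^{(i)}(z)]$, which is log-concave.

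### 1.3 Organization of the paper

Section 2 contains the algorithms and the main results. Section 3 applies them to factor copulas and shows their limits. The proofs are in Section 4, and Section 5 concludes. Appendix A states the classical inequalities that we use.

We write $F$ for the standard normal c.d.f., $\bar F=1-F$, and $S^\varrho$ for the open $\varrho$-neighbourhood of a set $S$. Sets and functions are Borel. The constants $C,c>0$ are absolute unless stated otherwise.

## 2 Main results

### 2.1 Setting

The target is $\mu=w\gamma$, where $w:\mathbb R^D\to[0,\infty)$ and $\gamma(w)=1$. Conditioning on $A$ corresponds to $w=\mathbf 1_A/\gamma(A)$. For $\kappa\in[0,1)$, let $Q_\kappa(x,\cdot)=\mathcal N(\kappa x,(1-\kappa^2)I_D)$. The local and mean acceptance rates are
$$a(x)=\int\min\Big(1,\frac{w(y)}{w(x)}\Big)Q_\kappa(x,dy),\qquad \bar a=\mu(a).$$

### 2.2 The algorithms

---

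**Algorithm 1: pCN sampler**

Given $\mathcal Z_{k-1}$, draw $\mathcal Z'\sim Q_\kappa(\mathcal Z_{k-1},\cdot)$. Set $\mathcal Z_k=\mathcal Z'$ with probability $\min(1,w(\mathcal Z')/w(\mathcal Z_{k-1}))$, and $\mathcal Z_k=\mathcal Z_{k-1}$ otherwise.

---

We denote its kernel by $\mathcal P$. The second algorithm is a splitting scheme [AB01] with one path per level, in the spirit of [GL15], followed by an empirical transform as in [BGT21]. We add two checks, both on observed frequencies.

---

**Algorithm 2: monitored splitting and transform**

**Input:** sets $\mathbb R^D=B_0\supset B_1\supset\dots\supset B_N=A$; parameters $\kappa_0,\dots,\kappa_N\in[0,1)$; $t\ge3$; an integer $n_G$.

Draw a starting point from $\gamma$. For $j=0,\dots,N$:

1. Put $n_j=\lceil t/(1-\kappa_j)\rceil$. Run $2n_j$ steps of Algorithm 1 with target $\mu_j=\gamma(\cdot\mid B_j)$ and parameter $\kappa_j$. Retain the last $n_j$ steps.
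2. **Abort** if the fraction $\hat a_j$ of accepted proposals among these steps is less than $1/4$.
3. If $j<N$, let $\hat p_j$ be the fraction of retained states lying in $B_{j+1}$. **Abort** if $\hat p_j<1/4$. Otherwise start the next level from one of those states, chosen uniformly.

Compute empirical c.d.f.'s $\hat G^{(i)}$ from $n_G$ independent copies of $\mathcal Y$.

**Output:** $\hat p=\prod_{j<N}\hat p_j$, and the average $\hat\varphi$ of $\varphi\big((\hat G^{(i)}(\Phi^{(i)}(z)))_{i=1}^d\big)$ over the states $z$ retained at level $N$.

---

### 2.3 Assumptions

**(A-i)** The density $w$ is log-concave.

**(A-ii)** The number $\ell\ge0$ satisfies $\bar a\ge2F(-\ell/2)$.

**(A-iii)** In Algorithm 2, $N\ge1$, the sets $B_j$ are convex, and $\gamma(A)>0$. The sets and parameters are fixed before the run. The function $\varphi:[0,1]^d\to[0,1]$ is 1-Lipschitz for the maximum norm.

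**Remark 2.1.** Assumption (A-i) involves no smoothness, inner ball or diameter. Assumption (A-ii) is only a parametrization of $\bar a$, the one used in [RGG97]. The rates 30% and 23.4% correspond to $\ell\approx2.07$ and $\ell\approx2.38$. In (A-iii), the sets and parameters may come from an independent pilot run.

### 2.4 Main results

For $t\ge3$, put
$$\mathcal R_\ell(t)=t^{-1}\exp\big(\ell\sqrt{\log t}\big).$$

**Theorem 2.2** (Distribution of the local acceptance rate). *Under (A-i) and (A-ii), for every $\eta\in(0,1)$,*
$$\mu(a\le\eta)\le2F\big(F^{-1}(\eta)+\ell/\sqrt2\big)\le2\eta\,e^{\ell\sqrt{\log(1/\eta)}}.$$

**Theorem 2.3** (Convergence). *Under (A-i) and (A-ii), let $f:\mathbb R^D\to[0,1]$ and $t=n(1-\kappa)\ge3$. Then*
$$\operatorname{Var}_\mu(\mathcal P^nf)\le C(\log t)^2\,\mathcal R_\ell(t). \tag{2.1}$$
*If the law of $\mathcal Z_0$ is at most $M\mu$, then*
$$\mathbb E\Big(\Big|\frac1n\sum_{k=1}^nf(\mathcal Z_k)-\mu(f)\Big|^2\Big)\le CM(\log t)^3\,\mathcal R_\ell(t). \tag{2.2}$$

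For fixed $\ell$ and $M$, accuracy $\varepsilon$ therefore takes at most $(1-\kappa)^{-1}\varepsilon^{-2-o(1)}$ steps, uniformly over dimensions and log-concave $w$. The factor $(1-\kappa)^{-1}$ is already needed when $w\equiv1$. The factor $e^{\ell\sqrt{\log t}}$ is also needed, with this exact constant $\ell$.

**Theorem 2.4** (Sharpness). *For every $\ell>0$ there are $c_\ell,t_\ell>0$ with the following property. For each $t\ge t_\ell$, there exist a dimension $D$, a convex set $A\subset\mathbb R^D$, a function $f:\mathbb R^D\to[0,1]$, and $\kappa,n$ with $n(1-\kappa)=t$, such that the stationary chain with target $\mu=\gamma(\cdot\mid A)$ satisfies (A-ii) and*
$$\min\Big\{\operatorname{Var}_\mu(\mathcal P^nf),\ \operatorname{Var}\Big(\frac1n\sum_{k=1}^nf(\mathcal Z_k)\Big)\Big\}\ge c_\ell(\log t)^{-5/2}\,\mathcal R_\ell(t).$$

At acceptance rate at least $2F(-\ell/2)$, the worst-case stationary mean squared error is thus
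$$t^{-1}\exp\big(\ell\sqrt{\log t}+O(\log\log t)\big).$$
In particular, no bound of the form $C_\ell/t$ holds.

The next result needs neither a warm start nor the true value of any acceptance rate. Let $\bar a_j$ be the mean acceptance rate at level $j$, and let $p_j=\mu_j(B_{j+1})$.

**Theorem 2.5** (A posteriori certificate). *For all $\iota>0$ and $\delta\in(0,1)$ there is a constant $C_{\iota,\delta}$ such that the following holds under (A-iii). Let $\varepsilon\in(0,1)$, and run Algorithm 2 with*
$$t\ge C_{\iota,\delta}(N^2/\varepsilon)^{2+\iota},\qquad n_G\ge2\varepsilon^{-2}\log(8d/\delta).$$

*(i) With probability at least $1-\delta$, either the algorithm aborts, or*
$$\big|\log(\hat p/\gamma(A))\big|\le\varepsilon\quad\text{and}\quad\big|\hat\varphi-\mathbb E(\varphi(U)\mid\mathcal Z\in A)\big|\le\varepsilon. \tag{2.3}$$

*(ii) If all the $\bar a_j$ and $p_j$ are at least $1/3$, then with probability at least $1-\delta$ it does not abort and (2.3) holds.*

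### 2.5 Extensions

#### 2.5.1 Unbounded statistics

Let $e$ be the right-hand side of (2.2) with $M=1$, and let $f\in L^q(\mu)$ with $q>2$. Truncate $f$ at $\pm\|f\|_qe^{-1/q}$. The remainder has $L^2$ norm at most $\|f\|_qe^{1/2-1/q}$, and (2.2) applies to the truncated part after rescaling. Under (A-i) and (A-ii), the stationary root mean squared error is therefore at most $3\|f\|_qe^{1/2-1/q}$.

#### 2.5.2 Random walk Metropolis

The Cheeger constant of a probability measure $\mu$ is the largest $h$ such that, for all $S$,
$$\liminf_{\varrho\downarrow0}\frac{\mu(S^\varrho)-\mu(S)}{\varrho}\ge h\min(\mu(S),1-\mu(S)).$$

**Theorem 2.6.** *Let $\mu$ have a log-concave Lebesgue density and Cheeger constant $h$. Consider the Metropolis chain with proposal $\mathcal N(x,\sigma^2I_D)$, and suppose that its mean acceptance rate satisfies (A-ii). Then the conclusions of Theorems 2.2 and 2.3 hold, with $t=n\min(1,h^2\sigma^2)$.*

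We make no claim of sharpness for this chain.

## 3 Application to factor copulas

### 3.1 Concave loadings and Gaussian noise

Let $\mathcal Z=(\mathcal M,\epsilon)$ be standard Gaussian in $\mathbb R^J\times\mathbb R^d$, and let
$$\mathcal Y^{(i)}=\Phi^{(i)}(\mathcal Z)=\psi^{(i)}(\mathcal M)+\epsilon^{(i)}.$$
Assume that each $\psi^{(i)}$ is concave and each $\Phi^{(i)}$ is $K$-Lipschitz. For $\tau\ge0$, set
$$A(\tau)=\{z:\Phi^{(i)}(z)\ge y^{(i)}-\tau,\ 1\le i\le d\},\qquad A=A(0).$$

**Proposition 3.1.** *Suppose that $\gamma(A)\ge e^{-L}$ with $L\ge1$. Put*
$$\Sigma=1+2\big(1+\sqrt{2\log d}\big)L,\qquad N=1+\lceil K\Sigma\sqrt{2L}\rceil.$$
*Take $B_j=A((N-j)/\Sigma)$ for $1\le j\le N$, and $\kappa_j=\cos(1/(K\Sigma))$ for all $j$. Then $\bar a_j\ge3/5$ and $p_j\ge e^{-1}$ for all $j$.*

The time scale in Theorem 2.3 is then $(1-\kappa)^{-1}=O(K^2L^2\log(2d))$. By Theorem 2.5(ii), for $\varphi$ as in (A-iii), Algorithm 2 computes $\gamma(A)$ and (1.1) to the accuracy (2.3). For fixed $\iota$ and $\delta$, it evaluates $\Phi$ at most
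$$\operatorname{poly}(K,L,\log d)\,\varepsilon^{-2-\iota}$$
times. This count does not depend on the number $J$ of factors.

### 3.2 Additive Student factors

Now let
$$\Phi^{(i)}(z)=\sum_{j=1}^Db_{ij}\,q_j(z_j), \tag{3.1}$$
where $b_{ij}\ge0$ and no row of $(b_{ij})$ vanishes. Each $q_j$ is the increasing map sending $\mathcal N(0,1)$ to a Student law or to a skew-$t$ law in the sense of [Han94], all with the same degrees of freedom $\nu$. This class contains the S&P 100 model of [BGT21, Section 3.2]. Its exceedance events are not convex in general.

**Proposition 3.2.** *(i) For the model (3.1), condition (1.2) holds for every event $A=\{\Phi^{(i)}\ge y^{(i)},\ 1\le i\le d\}$ and every $\kappa\in(0,1)$.*

*(ii) Let $A=\{q(z_1)+q(z_2)\ge y\}$, where $q$ corresponds to a Student law. Put $p=\gamma(A)$ and $1-\kappa=(\log(1/p))^{-2}$. As $y\to\infty$, we have $\bar a\to1$. Nevertheless, for $f=\mathbf 1_{\{z_1>z_2\}}$, the stationary mean squared error after $n$ steps is at least $\frac14(1-C_\nu np)$.*

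Part (i) settles the verification left open in [BGT21]. Part (ii) shows that convexity cannot be dropped from Theorem 2.3, even within this class of models. It concerns a single exceedance, the conditioning used for tail dependence coefficients. It makes no claim about the particular experiment of [BGT21].

## 4 Proofs of the main results

### 4.1 Proof of Theorem 2.2

For $u>0$, define the convex set $A_u=\{w\ge u\}$ and the functions
$$a(x,u)=Q_\kappa(x,A_u),\qquad b(y,u)=Q_{\sqrt\kappa}(y,A_u).$$
Let $X\sim\mu$ and, given $X$, let $W$ be uniform on $(0,w(X))$. We prove the following slightly stronger statement.

**Lemma 4.1.** *Put $\Psi(\eta)=F(F^{-1}(\eta)+\ell/\sqrt2)$. Under (A-i) and (A-ii), both $\mathbb P[a(X)\le\eta]$ and $\mathbb P[a(X,W)\le\eta]$ are at most $2\Psi(\eta)$. Moreover, $\Psi(\eta)\le\eta e^{\ell\sqrt{\log(1/\eta)}}$.*

*Proof.* Since $\Psi$ increases with $\ell$, we may assume for the first assertion that $\bar a=2F(-\ell/2)$. Put $r=\ell/\sqrt2$.

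• *Half a step.* Given $(X,W)$, draw $Y\sim Q_{\sqrt\kappa}(X,\cdot)$, and put $B=b(Y,W)$. Since $Q_{\sqrt\kappa}^2=Q_\kappa$,
$$\mathbb E(B\mid X,W)=a(X,W),\qquad \mathbb E(B\mid X)=a(X). \tag{4.1}$$
With respect to $\gamma\otimes du$, the pair $(X,W)$ has density $\mathbf 1_{A_u}(x)$. By reversibility of $Q_{\sqrt\kappa}$, the pair $(Y,W)$ has density $b(y,u)$.

For $v\in(0,1)$, let $m(v)=(\gamma\otimes du)\{b\ge v\}$. For Lipschitz $\chi$ with $\chi(0)=0$, Fubini's theorem gives
$$\iint\chi(b)\,d\gamma\,du=\int_0^1\chi'(v)m(v)\,dv. \tag{4.2}$$
The choices $\chi(v)=v$ and $\chi(v)=v^2$ yield
$$\int_0^1m(v)\,dv=1,\qquad\int_0^1v\,m(v)\,dv=\tfrac12\mathbb E(B)=\tfrac12\bar a. \tag{4.3}$$

• *The function $s\mapsto m(F(s))$ is log-concave.* We have
$$b(y,e^\theta)=\gamma\Big(\frac{A_{e^\theta}-\sqrt\kappa\,y}{\sqrt{1-\kappa}}\Big).$$
By (A-i), $A_{e^{(1-\lambda)\theta_0+\lambda\theta_1}}\supset(1-\lambda)A_{e^{\theta_0}}+\lambda A_{e^{\theta_1}}$ for $\lambda\in(0,1)$. Ehrhard's inequality (Theorem A.1) therefore shows that
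$$\mathcal C=\{(y,\theta,s):b(y,e^\theta)\ge F(s)\}$$
is convex. Since
$$m(F(s))=\iint\mathbf 1_{\mathcal C}(y,\theta,s)\,e^\theta\,\gamma(dy)\,d\theta,$$
the claim follows from Prékopa's theorem (Theorem A.2).

• *Comparison.* Let $m_*$ be the density of $F(\xi-r)$, where $\xi\sim\mathcal N(0,1)$. Then $m_*(F(s))=e^{-rs-r^2/2}$. Its mean is $F(-r/\sqrt2)=\bar a/2$. By (4.3), $m-m_*$ integrates every affine function to zero.

The function $\log m(F(s))-\log m_*(F(s))$ is concave, so $I=\{m>m_*\}$ is an interval. If $I$ has length zero, then $m=m_*$ almost everywhere. Otherwise, take a continuous convex function $g$ on $[0,1]$, and subtract the affine function that agrees with $g$ at the endpoints of $I$. The difference is nonpositive on $I$ and nonnegative elsewhere. In both cases,
$$\int_0^1g\,m\,dv\le\int_0^1g\,m_*\,dv. \tag{4.4}$$

• *Conclusion.* The function $v\mapsto(2-v/\eta)_+$ is convex and dominates $\mathbf 1_{\{v\le\eta\}}$. By (4.1) and Jensen's inequality, both probabilities in the lemma are at most $\mathbb E((2-B/\eta)_+)$.

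Apply (4.2) to $\chi(v)=v(2-v/\eta)_+$, for which $\chi'(v)\le2(1-v/\eta)_+$. With (4.4), this gives
$$\mathbb E\big((2-B/\eta)_+\big)\le2\int_0^1(1-v/\eta)_+\,m_*(v)\,dv\le2\,\mathbb P[F(\xi-r)\le\eta]=2\Psi(\eta).$$

Finally, $\log F$ is concave. By (A.1), its derivative at $F^{-1}(\eta)$ is
$$\mathbb E\big(-\xi\mid\xi\le F^{-1}(\eta)\big)\le\sqrt{2\log(1/\eta)}.$$
Hence $\log\Psi(\eta)\le\log\eta+\ell\sqrt{\log(1/\eta)}$ for every $\ell\ge0$. $\square$

### 4.2 Proof of Theorem 2.3

The Dirichlet form of $\mathcal P$ is
$$\mathcal E(f)=\frac12\iint(f(x)-f(y))^2\min(w(x),w(y))\,\gamma(dx)Q_\kappa(x,dy).$$
Since $\min(w(x),w(y))=\int_0^\infty\mathbf 1_{A_u}(x)\mathbf 1_{A_u}(y)\,du$,
$$\langle f,\mathcal Pf\rangle_\mu=\int_0^\infty\|Q_{\sqrt\kappa}(f\mathbf 1_{A_u})\|_{L^2(\gamma)}^2\,du+\mu\big((1-a)f^2\big). \tag{4.5}$$
In particular, the spectrum of $\mathcal P$ lies in $[0,1]$.

We first turn isoperimetry into a variance bound.

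**Lemma 4.2.** *Let $\nu$ be a probability measure carried by $\Omega\subset\mathbb R^D$, let $\varrho>0$, and let $\beta\in(0,1]$. Assume that*
$$\nu(S^\varrho)\ge(1+\beta/2)\nu(S)\quad\text{whenever }\nu(S)\le1/2. \tag{4.6}$$
*Let $f$ and $H\ge0$ be bounded, with $|f(x)-f(x')|\le H(x)+H(x')$ for all $x,x'\in\Omega$ such that $|x-x'|<\varrho$. Then every $\nu$-median $c$ of $f$ satisfies*
$$\nu((f-c)^2)\le242\,\beta^{-2}\nu(H^2).$$

*Proof.* Assume $c=0$. For $s>0$, the set $S=\Omega\cap\{f-H>s\}$ has measure at most $1/2$, and $S^\varrho\cap\Omega\subset\{f+H>s\}$. Apply (4.6) and integrate against $2s\,ds$. With norms in $L^2(\nu)$,
$$\|(f+H)_+\|\ge\sqrt{1+\beta/2}\,\|(f-H)_+\|\ge(1+\beta/5)\|(f-H)_+\|.$$
The left-hand side is at most $\|(f-H)_+\|+2\|H\|$. Hence $\|(f-H)_+\|\le10\|H\|/\beta$, and $\|f_+\|\le11\|H\|/\beta$. The same argument applies to $-f$. $\square$

**Proposition 4.3** (Weak Poincaré inequality). *There is an absolute constant $C_0\ge1$ such that, under (A-i) and (A-ii), for all $\eta\in(0,1/2]$ and all $f$ with values in $[0,1]$,*
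$$\operatorname{Var}_\mu(f)\le\frac{C_0\log(1/\eta)}{(1-\kappa)\eta}\,\mathcal E(f)+2\Psi(\eta).$$

*Proof.* • *A smaller log-concave density.* Define
$$w_\eta(x)=\sup\{u\in(0,w(x)]:a(x,u)\ge\eta\},\qquad\sup\emptyset=0.$$
The function $a(x,\cdot)$ is nonincreasing and left-continuous, so the supremum is attained on $\Omega=\{w_\eta>0\}$. The hypograph of $\log w_\eta$ is thus
$$\{(x,\theta):w(x)\ge e^\theta\}\cap\{(x,\theta):a(x,e^\theta)\ge\eta\}.$$
The first set is convex by (A-i). The second is convex by Ehrhard's inequality, exactly as for $\mathcal C$ above. Hence $w_\eta$ is log-concave. By Lemma 4.1,
$$\gamma(w-w_\eta)=\mathbb P[a(X,W)<\eta]\le2\Psi(\eta). \tag{4.7}$$

If $2\Psi(\eta)>1/2$, there is nothing to prove. Otherwise, let $\nu=w_\eta\gamma/\gamma(w_\eta)$ and
$$\varrho=\frac{\sqrt{1-\kappa}}{6\sqrt{\log(1/\eta)}}<1.$$
For $s\le0$, log-concavity of $F$ gives $F(s+\varrho)/F(s)\ge2F(\varrho)\ge1+\varrho/2$. By Theorem A.3, $\nu$ satisfies (4.6) with $\beta=\varrho$.

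• *Overlap of nearby proposals.* For $x\in\Omega$, put
$$H(x)^2=\frac2\eta\int_{A_{w_\eta(x)}}(f(x)-f(y))^2\,Q_\kappa(x,dy).$$
On the domain of integration, $w_\eta(x)\le\min(w(x),w(y))$. Therefore
$$\gamma(w_\eta H^2)\le4\eta^{-1}\mathcal E(f). \tag{4.8}$$

Let $x,x'\in\Omega$ with $|x-x'|<\varrho$, labelled so that $w_\eta(x)\ge w_\eta(x')$. The set $E=A_{w_\eta(x)}$ is contained in $A_{w_\eta(x')}$, and $q:=Q_\kappa(x,E)\ge\eta$.

Write $y=\kappa x+\sqrt{1-\kappa^2}\,\xi$ and $\zeta=\kappa(x'-x)/\sqrt{1-\kappa^2}$. The density of $Q_\kappa(x',\cdot)$ with respect to $Q_\kappa(x,\cdot)$ is $e^{\zeta\cdot\xi-|\zeta|^2/2}$. Using $\min(1,e^s)\ge1-|s|$ and (A.1), we find that the minimum of these two measures gives $E$ a mass of at least
$$q\Big(1-|\zeta|\sqrt{2\log(2/q)}-\tfrac12|\zeta|^2\Big).$$
Now $|\zeta|\le1/(6\sqrt{\log(1/\eta)})$ and $2\log(2/q)\le4\log(1/\eta)$, so this mass is at least $\eta/2$.

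Restrict the minimum measure to $E$ and normalize it. The triangle inequality in its $L^2$ space, applied to $f(x)-f(y)$ and $f(y)-f(x')$, gives
$$|f(x)-f(x')|\le H(x)+H(x').$$

• *Conclusion.* Let $c\in[0,1]$ be a $\nu$-median of $f$. By Lemma 4.2, (4.7) and (4.8),
$$\operatorname{Var}_\mu(f)\le\gamma\big(w_\eta(f-c)^2\big)+\gamma(w-w_\eta)\le\frac{968}{\varrho^2\eta}\,\mathcal E(f)+2\Psi(\eta).\qquad\square$$

We now prove the theorem. Put $v_k=\operatorname{Var}_\mu(\mathcal P^kf)$ and
$$\lambda=\frac{(1-\kappa)\eta}{C_0\log(1/\eta)}\le1.$$
Since the spectrum of $\mathcal P$ lies in $[0,1]$, Proposition 4.3 gives
$$v_k-v_{k+1}\ge\mathcal E(\mathcal P^kf)\ge\lambda(v_k-2\Psi(\eta)).$$
It follows that $v_n\le\frac14e^{-\lambda n}+2\Psi(\eta)$.

Choose $\eta=C_0(\log t)^2/t$, which is at least $1/t$. If $\eta>1/2$, then (2.1) follows from $v_n\le1/4$. Otherwise $\lambda n\ge\log t$ and $\Psi(\eta)\le\eta e^{\ell\sqrt{\log t}}$, and (2.1) follows again.

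For (2.2), it suffices to treat the stationary chain, because the law of the path is at most $M$ times the stationary law. The stationary autocovariances are nonnegative and nonincreasing, and the one at lag $2k$ equals $v_k$. The mean squared error is therefore at most $\frac4n\sum_{k<n}v_k$.

The indices with $k(1-\kappa)<3$ contribute at most $4/t$. By (2.1), the others contribute at most
$$\frac{C(\log t)^2e^{\ell\sqrt{\log t}}}{n(1-\kappa)}\sum_{3/(1-\kappa)\le k<n}\frac1k\le C(\log t)^3\mathcal R_\ell(t).\qquad\square$$

### 4.3 Proof of Theorem 2.4

In this proof, constants may depend on $\ell$, and $t$ is large. Set
$$\sigma=\sqrt{\log t},\qquad r=\frac\ell{\sqrt2}-\frac1\sigma,\qquad n=\lceil t\sigma^4\rceil,\qquad1-\kappa=\frac tn\le\sigma^{-4}.$$

• *The sets.* For $\theta>0$ and $z=(z_0,\dots,z_J)$, let
$$S(z)=\frac{\sum_{j=1}^J(e^{\theta z_j}-e^{\theta^2/2})}{\sqrt{Je^{\theta^2}(e^{\theta^2}-1)}},\qquad A=\{z:S(z)\le\sigma z_0-r\sigma^2\}.$$
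The set $A$ is convex.

Let $Z\sim\gamma$, and let $Z^1,\dots,Z^k$ be conditionally independent proposals from $Z$. Then
$$\mu(a^k)=\mathbb P[Z^1,\dots,Z^k\in A\mid Z\in A].$$
The vector $(S(Z),S(Z^1),\dots,S(Z^k))$ is independent of the coordinates with index $0$. As $J\to\infty$, it converges to a centred Gaussian vector with unit variances. Its correlations are $(e^{\theta^2s}-1)/(e^{\theta^2}-1)$ with $s\in\{\kappa,\kappa^2\}$, and these tend to zero as $\theta\to\infty$.

In this iterated limit, a point with $\sigma z_0-r\sigma^2=v$ thus belongs to $A$ with probability $F(v)$, independently of the other points. By the method of moments, the law of $a$ under $\mu$ converges to that of $\alpha(V)$, where $V$ has density proportional to
$$F(v)\,e^{-rv-v^2/(2\sigma^2)} \tag{4.9}$$
and
$$\alpha(v)=F\left(\frac{\kappa v-(1-\kappa)r\sigma^2}{\sqrt{1+\sigma^2(1-\kappa^2)}}\right)=F\big(v+O((1+|v|)\sigma^{-2})\big). \tag{4.10}$$

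• *The mean acceptance rate.* Integration by parts gives
$$\int F(v)e^{-rv}dv=\frac{e^{r^2/2}}r,\qquad\int F(v)^2e^{-rv}dv=\frac{2e^{r^2/2}}r\,F(-r/\sqrt2).$$
The integral of $(1+v^2)F(v)e^{-rv}$ is bounded for $r$ near $\ell/\sqrt2$. By (4.9) and (4.10),
$$\mathbb E(\alpha(V))=2F(-r/\sqrt2)+O(\sigma^{-2})>2F(-\ell/2). \tag{4.11}$$
The last inequality holds because our choice of $r$ gains a term of order $1/\sigma$.

• *States that rarely move.* Define $u$ by $F(-u)=1/n$. The Gaussian tail estimate gives $u=\sqrt2\sigma+O(\sigma^{-1}\log\sigma)$, and hence $ru=\ell\sigma+O(1)$.

For $v\in[-u-1/u,-u]$, we have $F(v)\ge c/n$ and $v^2/\sigma^2\le C$. By (4.10), we also have $\alpha(v)=F(-u+O(1/u))<C_1/n$ for a suitable constant $C_1$. Consequently,
$$\mathbb P[\alpha(V)<C_1/n]\ge\frac{c\,e^{ru}}{nu}\ge c\,\sigma^{-5}\mathcal R_\ell(t). \tag{4.12}$$

Fix $\theta$, and then $J$, large enough. By (4.11), Assumption (A-ii) holds. By (4.12) and the portmanteau theorem, the set $E=\{a<C_1/n\}$ satisfies $\mu(E)\ge c\,\sigma^{-5}\mathcal R_\ell(t)$.

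• *The test function.* Split $E$ into two parts of equal measure. Let $g$ equal $1$ on the first part, $-1$ on the second, and $0$ elsewhere. Then $\mu(g)=0$, and (4.5) gives $\langle g,\mathcal Pg\rangle_\mu\ge(1-C_1/n)\mu(E)$. By Jensen's inequality for the spectral measure of $g$,
$$\langle g,\mathcal P^kg\rangle_\mu\ge(1-C_1/n)^k\mu(E)\ge c\,\mu(E),\qquad0\le k\le2n.$$
Both lower bounds follow with $f=(1+g)/2$. $\square$

### 4.4 Proof of Theorem 2.5

Let $j_*$ be the first level with $\bar a_j<\delta/64$, or $N+1$ if there is none. Note that $j_*\ge1$. By Theorem 2.3, at all levels $j<j_*$, the left-hand sides of (2.1) and of the stationary version of (2.2) are at most
$$e:=C'_{\iota,\delta}\,t^{-2/(2+\iota)},\qquad C'_{\iota,\delta}\ge1.$$
By enlarging $C_{\iota,\delta}$, we can make $eN^4/\varepsilon^2$ as small as we wish.

• *Propagation of the starting laws.* Let $\nu_j$ be the sub-probability law of the state after the first $n_j$ steps of level $j$, on the event that this level is reached. Thus $\nu_0=\mu_0$.

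Suppose that the retained part of level $j$ were started from $\mu_j$, and let $\nu'$ be the sub-probability law of the point passed on to the next level. That point is chosen among at least $n_j/4$ states, so
$$\nu'(E)\le4\mu_j(E\cap B_{j+1})\le4\mu_{j+1}(E)\quad\text{for all }E.$$
This domination is preserved by the kernel $\mathcal P$ of level $j+1$. If $j+1<j_*$, the Cauchy–Schwarz inequality also gives
$$\nu'\mathcal P^{n_{j+1}}(E)-\mu_{j+1}(E)\le\nu'\big(|\mathcal P^{n_{j+1}}\mathbf 1_E-\mu_{j+1}(E)|\big)\le2\sqrt e.$$
Sub-Markov kernels do not increase mass. By induction, there are measures $\zeta_j$ of mass at most $2N\sqrt e$ such that
$$\nu_j\le\mu_j+\zeta_j\quad(j<j_*),\qquad\nu_{j_*}\le4\mu_{j_*}+\zeta_{j_*}\quad(\text{if }j_*\le N). \tag{4.13}$$

• *A level with low acceptance is detected.* Under stationarity, $\mathbb E(\hat a_j)=\bar a_j$. If $j_*\le N$, then (4.13) and Markov's inequality show that level $j_*$ is passed with probability at most
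$$16\bar a_{j_*}+2N\sqrt e\le\delta/4+2N\sqrt e.$$

• *The earlier levels are accurate.* Put $\varepsilon'=\varepsilon/(12N)$ and $f=\varphi\circ(G^{(i)}\circ\Phi^{(i)})_{i=1}^d$. Call a level $j<j_*$ inaccurate if it is reached and one of the following occurs:

- $|\hat a_j-\bar a_j|>1/12$;
- $j<N$ and $|\hat p_j-p_j|>\varepsilon'$;
- $j=N$ and the average of $f$ over the retained states differs from $\mu_N(f)$ by more than $\varepsilon'$.

The difference between $\hat a_j$ and the average of $a(\mathcal Z_{k-1})$ is an average of martingale differences, with variance at most $1/(4n_j)\le e$. Thus $\hat a_j$ has stationary mean squared error at most $4e$. By Chebyshev's inequality and (4.13), the probability that some level is inaccurate is at most
$$C\big(N^3e\,\varepsilon^{-2}+N^2\sqrt e\big).$$
Choose $C_{\iota,\delta}$ so that this quantity plus $2N\sqrt e$ is at most $\delta/2$.

• *Conclusion.* By Theorem A.5, $\max_i\|\hat G^{(i)}-G^{(i)}\|_\infty\le\varepsilon/2$ except with probability $\delta/4$. The exceptional events above have total probability at most $\delta$, and we work outside them.

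If the algorithm does not abort, then $j_*=N+1$ and $\min(\hat p_j,p_j)\ge1/6$ for all $j<N$. Hence $|\log(\hat p/\gamma(A))|\le6N\varepsilon'\le\varepsilon$, and the error of $\hat\varphi$ is at most $\varepsilon'+\varepsilon/2\le\varepsilon$. This proves (i).

Under the hypotheses of (ii), we have $j_*=N+1$, and every monitored frequency is at least $1/3-1/12=1/4$. So the algorithm does not abort. $\square$

### 4.5 Proof of Theorem 2.6

Let $w$ be the Lebesgue density of $\mu$. In Sections 4.1 and 4.2, replace the reference measure $\gamma$ by Lebesgue measure, $Q_\kappa(x,\cdot)$ by $\mathcal N(x,\sigma^2I_D)$, and $Q_{\sqrt\kappa}(x,\cdot)$ by $\mathcal N(x,\sigma^2I_D/2)$.

The last kernel is symmetric, its square is the proposal, and $b(y,u)$ is still the Gaussian measure of a dilate of $A_u-y$. The proofs of Lemma 4.1, of (4.5), and of the log-concavity of $w_\eta$ therefore apply unchanged. So does the overlap estimate, with $\zeta=(x'-x)/\sigma$ and $\varrho=\sigma/(6\sqrt{\log(1/\eta)})$.

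Only (4.6) needs another argument. When $2\Psi(\eta)\le1/2$, the log-concave measures $\nu$ and $\mu$ are within total variation distance $1/2$. By Theorem A.4, the Cheeger constant $h'$ of $\nu$ is at least $ch$.

Let $\nu(S)\le1/2$. As long as $\nu(S^s)\le\frac32\nu(S)$, the nondecreasing function $s\mapsto\nu(S^s)$ has lower right derivative at least $h'\nu(S)/2$. Hence (4.6) holds with
$$\beta=\min(1,h'\varrho)\ge\frac{c\min(1,h\sigma)}{\sqrt{\log(1/\eta)}}.$$
This gives Proposition 4.3 with $\min(1,h^2\sigma^2)$ in place of $1-\kappa$. The rest of Section 4.2 is unchanged. $\square$

### 4.6 Proof of Proposition 3.1

Put $\Lambda=-\log\bar F$. For $u\ge0$ and $x\in\mathbb R$,
$$\Lambda'(x)\le2(1+u)\Lambda(x)+e^{-u^2/2}. \tag{4.14}$$
We check this in three ranges.

- If $x\ge0$, then (A.1) gives $\Lambda'(x)\le\sqrt{2\Lambda(x)}\le2\Lambda(x)$.
- If $-u\le x\le0$, then $\Lambda'(x)\le2F'(x)\le2(1+u)F(x)\le2(1+u)\Lambda(x)$.
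- If $x\le-u$, then $\Lambda'(x)\le2F'(u)\le e^{-u^2/2}$.

Fix $\tau\ge0$. Write $p(\tau)=\gamma(A(\tau))$ and $x_i=y^{(i)}-\tau-\psi^{(i)}(\mathcal M)$, and let $\mathbb E_\tau$ denote expectation given $A(\tau)$. The conditional density of $\mathcal M$ with respect to the Gaussian law is $e^{-\sum_i\Lambda(x_i)}/p(\tau)$. Its relative entropy is nonnegative, so
$$\mathbb E_\tau\Big(\sum_i\Lambda(x_i)\Big)\le\log(1/p(\tau))\le L.$$
Taking $u=\sqrt{2\log d}$ in (4.14), we obtain
$$\frac{p'(\tau)}{p(\tau)}=\mathbb E_\tau\Big(\sum_i\Lambda'(x_i)\Big)\le\Sigma. \tag{4.15}$$
This is a relative form of Nazarov's bound on the Gaussian perimeter of a polyhedron [Naz03].

By (4.15), $p_j\ge e^{-1}$ for $j\ge1$. The set $B_1$ contains the $\sqrt{2L}$-neighbourhood of $A$, and $\gamma(A)\ge F(-\sqrt{2L})$. Theorem A.3 then gives $p_0\ge1/2$.

For the acceptance rate, let $T=\min_i(\Phi^{(i)}-y^{(i)}+\tau)$, which is $K$-Lipschitz. Apply (A.2) to $\min(1,T_+/s)$ and let $s\downarrow0$. For the chain on $A(\tau)$ with $\kappa=\cos\theta$, this gives
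$$2p(\tau)(1-\bar a)\le\theta\sqrt{2/\pi}\,K\,p'(\tau). \tag{4.16}$$
With $\theta=1/(K\Sigma)$, we get $1-\bar a\le(2\pi)^{-1/2}<2/5$. Finally, $\bar a_0=1$. $\square$

### 4.7 Proof of Proposition 3.2

(i) For large $x$, both $q_j(x)$ and $-q_j(-x)$ are within constant factors of $\omega(x)=\bar F(x)^{-1/\nu}$. Moreover, $\omega(x+1)/\omega(x)\to\infty$.

Let $M_i(z)$ and $m_i(z)$ be the maximum and minimum of $z_j$ over the indices with $b_{ij}>0$. By these tail estimates, there is $x_0\ge0$ such that, for all $i$ and all $x\ge x_0$,
$$M_i(z)\ge x+1,\ m_i(z)\ge-x\ \Longrightarrow\ \Phi^{(i)}(z)\ge y^{(i)}, \tag{4.17}$$
$$M_i(z)\le x,\ m_i(z)\le-x-1\ \Longrightarrow\ \Phi^{(i)}(z)<y^{(i)}. \tag{4.18}$$

Put $s=2x_0+2$ and let $z\in A$. By (4.18) with $x=\max(M_i(z),x_0)$, we have $m_i(z)>-x-1$. Whichever term attains this maximum, it follows that $M_i(z)+m_i(z)\ge-s$.

The point $z'=\kappa z+s(1,\dots,1)$ thus satisfies $M_i(z')+m_i(z')\ge s$. In particular, $M_i(z')\ge x_0+1$, and (4.17) applies with $x=M_i(z')-1$. Hence $z'\in A$. Since $A$ is an increasing set,
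$$a(z)\ge\bar F\big(s/\sqrt{1-\kappa^2}\big)^D>0,$$
uniformly in $z\in A$.

(ii) Let $A'=\{\max(q(z_1),q(z_2))\ge y\}$. Regular variation of the Student tails gives $p\sim2\gamma(q(z_1)\ge y)$ and $\gamma(A\triangle A')=o(p)$.

The set $A'$ is a union of two half-planes. For each of them, the argument leading to (4.16), together with (A.1), bounds the mean rejection rate by $C\sqrt{(1-\kappa)\log(1/p)}=o(1)$. For a Gaussian point and its proposal, the probability that the first lies in $A$ and the second does not is therefore $o(p)$. So $\bar a\to1$.

For $f$ to change in one step, one coordinate of the current point and the *other* coordinate of the proposal must both satisfy $q(\cdot)\ge y/2$. Before conditioning on $A$, these two events are independent. The stationary probability of a change is thus at most
$$2\,\gamma(q(z_1)\ge y/2)^2/p\le C_\nu p.$$
With probability at least $1-C_\nu np$, the empirical average of $f$ is $0$ or $1$, whereas $\mu(f)=1/2$. $\square$

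## 5 Conclusion

For convex events, and for log-concave densities with respect to the Gaussian law, the step size and the mean acceptance rate determine the worst-case stationary error of pCN on bounded statistics, up to logarithmic factors. With splitting, this gives a guarantee for convex events that can be checked during the run, in any dimension. The constants have not been optimized and are too large for numerical error bars.

The guarantee does not cover additive Student factor models. Proposition 3.2 shows that in those models the chain can be far from convergence even when condition (1.2) holds and the acceptance rate is close to one.

## A Appendix

### A.1 Classical inequalities

**Theorem A.1** ([Ehr83]). *For convex sets $A,B\subset\mathbb R^D$ of positive measure and $\lambda\in(0,1)$,*
$$F^{-1}\big(\gamma((1-\lambda)A+\lambda B)\big)\ge(1-\lambda)F^{-1}(\gamma(A))+\lambda F^{-1}(\gamma(B)).$$

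**Theorem A.2** ([Pré73]). *Integrating a log-concave function over some of its variables gives a log-concave function of the remaining variables.*

**Theorem A.3** ([BL96]; see also [Caf00]). *If a probability measure $\nu$ has a log-concave density with respect to $\gamma$, then $\nu(S^\varrho)\ge F(F^{-1}(\nu(S))+\varrho)$ for all $S$ and all $\varrho>0$.*

**Theorem A.4** ([Mil09]). *If two log-concave probability measures on $\mathbb R^D$ are within total variation distance $1/2$, their Cheeger constants agree up to an absolute factor.*

**Theorem A.5** ([Mas90]). *The empirical c.d.f. $\hat G$ of $n$ independent variables with c.d.f. $G$ satisfies $\mathbb P[\|\hat G-G\|_\infty>s]\le2e^{-2ns^2}$ for all $s>0$.*

### A.2 Two Gaussian estimates

Let $\xi\sim\mathcal N(0,1)$, and let $E$ be an event of probability $q>0$. Apply Jensen's inequality to $e^{\lambda\xi}$ and $e^{\lambda|\xi|}$ conditionally on $E$, and optimize over $\lambda$. This gives
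$$\mathbb E(\xi\mid E)\le\sqrt{2\log(1/q)},\qquad\mathbb E(|\xi|\mid E)\le\sqrt{2\log(2/q)}. \tag{A.1}$$

Let $Z,Z'$ be independent with law $\gamma$, and put $Z_\theta=Z\cos\theta+Z'\sin\theta$. The vectors $Z_\theta$ and $dZ_\theta/d\theta$ are independent with law $\gamma$. Integrating along the arc, and approximating by smooth functions, we get for every Lipschitz $g$ and $\theta\ge0$
$$\mathbb E|g(Z_\theta)-g(Z_0)|\le\theta\sqrt{2/\pi}\;\gamma(|\nabla g|). \tag{A.2}$$
This is the rotation argument of Maurey and Pisier; see also [Led94].

## References

[AB01] S.-K. Au and J.L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. *Probab. Eng. Mech.*, 16(4):263–277, 2001.

[ALPW22] C. Andrieu, A. Lee, S. Power, and A.Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 50(6), 2022.

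[ALPW24] C. Andrieu, A. Lee, S. Power, and A.Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 34(4), 2024. arXiv:2211.08959.

[BGT21] C. Bénézet, E. Gobet, and R. Targino. Transform MCMC schemes for sampling intractable factor copula models. Preprint, version of September 3, 2021.

[BL96] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123:259–281, 1996.

[Caf00] L.A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214:547–563, 2000.

[CRSW13] S.L. Cotter, G.O. Roberts, A.M. Stuart, and D. White. MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.*, 28(3):424–446, 2013.

[CV18] B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.*, 47(3):1237–1273, 2018.

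[Ehr83] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53:281–301, 1983.

[GL15] E. Gobet and G. Liu. Rare event simulation using reversible shaking transformations. *SIAM J. Sci. Comput.*, 37(5):A2295–A2316, 2015.

[GLL22] S. Gopi, Y.T. Lee, and D. Liu. Private convex optimization via exponential mechanism. In *COLT*, PMLR 178:1948–1989, 2022.

[Han94] B.E. Hansen. Autoregressive conditional density estimation. *Internat. Econom. Rev.*, 35(3):705–730, 1994.

[HSV14] M. Hairer, A.M. Stuart, and S.J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.*, 24(6):2455–2490, 2014.

[KLS97] R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms*, 11(1):1–50, 1997.

[KR26] M. Kim and V. Rao. Spectral gap inheritance for Metropolis–Hastings with reversible proposals. arXiv:2611.02381, 2026.

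[Led94] M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 118:485–510, 1994.

[LV07] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30(3):307–358, 2007.

[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18(3):1269–1283, 1990.

[Mil09] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 177:1–43, 2009.

[Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, pages 169–187. Springer, 2003.

[NRY12] P. Neal, G.O. Roberts, and W.K. Yuen. Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. *Ann. Appl. Probab.*, 22(5):1880–1927, 2012.

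[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

[RGG97] G.O. Roberts, A. Gelman, and W.R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.*, 7(1):110–120, 1997.

[VN26] R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
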